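# The Black-Box Cost of Spectral Galerkin Methods for Positive Definite Parameterized Matrix Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the matrix of a linear system depends linearly on a parameter, the $n$-term spectral Galerkin approximation can be computed by solving $n$ systems of the original size. We determine, up to a logarithmic factor, what replaces $n$ when the matrix is a symmetric polynomial of degree $d\ge2$ with eigenvalues in $[1,\kappa]$. Let $\delta=\min(d,n)$. For $n\ge2$, large $\kappa$, and any weight in the Szegő class, the worst-case number of black-box solves needed to solve the Galerkin system to relative accuracy $1/2$ is of order $n+\delta\sqrt\kappa$, up to a factor $\log^3(2n/\delta)$. The lower bound holds for randomized algorithms that may invert any linear combination of the coefficient matrices. The upper bound, which improves on the $n\sqrt\kappa$ of conjugate gradients when $n/d$ and $\kappa$ are large, uses trailing blocks of the Jacobi matrix. We also show that the number of parallel rounds used by conjugate gradients is of optimal order, already for $n=d=2$.

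## 1. Introduction

We study the cost of the spectral Galerkin method for a parameterized matrix equation $A(s)x(s)=b(s)$ of size $N$. Such equations arise when a differential equation with an uncertain input is discretized in space. There $N$ is very large and a solver for systems of size $N$ is already available, so it is natural to count the calls to that solver.

Constantine, Gleich, and Iaccarino [6] compare two approximations of $x(s)$ by polynomials of degree less than $n$. The pseudospectral approximation takes $n$ independent solves, while the Galerkin approximation is defined by a coupled system of size $Nn$. They prove that the two coincide when $A(s)$ is linear and $b(s)$ has degree at most $n$ [6, Corollary 4.3]. In other cases they judge the Galerkin method to be much more expensive, on the basis of operation counts for dense elimination. Those counts are only upper bounds. They leave open whether some other use of the solver could produce the Galerkin approximation at about the pseudospectral cost.

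Much has since been written about solving the coupled system. It can be treated without access to the matrix entries [7, 12], and there are mean-based, hierarchical, and truncation preconditioners [3, 13, 16, 18] as well as explicit cost bounds [10]. The best general estimate we know of comes from preconditioned conjugate gradients. It is $\mathcal O(n\sqrt\kappa\log(1/\varepsilon))$ solves for accuracy $\varepsilon$, where $\kappa$ measures the variation of $A(s)$. On the negative side, Ernst and Ullmann [11] show that the system for total-degree polynomials in several parameters cannot in general be decoupled by a change of basis. There are also sharp lower bounds on the number of matrix-vector products needed to solve a linear system [9, 15, 17]. These do not cover algorithms that can invert matrices.

We answer the question in both directions, for symmetric $A(s)$ of degree $d\ge 2$ with eigenvalues in $[1,\kappa]$.

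- For every weight, $n+\mathcal O(d\sqrt\kappa\log^3(\kappa/\varepsilon))$ solves with shifted matrices $A(s)+\sigma\mathbf I$ suffice (Theorem 4.3). The extra cost of the Galerkin method is thus bounded independently of $n$.
- For Szegő weights, $n\ge2$, large $\kappa$, and $\varepsilon\le1/2$, every algorithm needs $\Omega(n+\min(d,n)\sqrt\kappa)$ solves in the worst case (Theorem 5.5). If its number of solves is bounded independently of $N$, it also needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ sequential rounds.

So degree one is the last degree at which the cost is independent of $\kappa$.

Section 2 defines the cost model, and section 3 collects the facts we need about spectral methods. Section 4 constructs the algorithm, and section 5 proves the lower bounds. Section 6 works out two examples. Table 1 lists our notation.

*Table 1. Notation.*

| Notation | Meaning |
|---|---|
| $\langle f\rangle$, $\lVert f\rVert$ | the integral and $L^2$ norm of a function for the weight $w$ |
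| $\pi_0,\pi_1,\dots$ | the orthonormal polynomials for $w$ |
| $\mathbf J_n$ | the $n\times n$ Jacobi matrix, with off-diagonal entries $\beta_1,\dots,\beta_{n-1}>0$ |
| $T_k$ | the Chebyshev polynomial of degree $k$ |
| $\mathbf X\preceq\mathbf Y$ | $\mathbf Y-\mathbf X$ is positive semidefinite |
| $k$, $\delta$ | $\lfloor d/2\rfloor$ and $\min(d,n)$ |

## 2. Parameterized Matrix Equations and Their Cost

Fix a positive weight $w$ on $[-1,1]$ with integral one. Let $\kappa\ge2$ and $0<\varepsilon\le1/2$ throughout. We call a problem *admissible* if

$$A(s)=\sum_{i=0}^d\mathbf A_is^i,\qquad b(s)=\sum_{j=0}^{n-1}\mathbf b_j\pi_j(s),\qquad \mathbf I\preceq A(s)\preceq\kappa\mathbf I\quad\text{on }[-1,1],$$

where the $\mathbf A_i$ are real symmetric $N\times N$ matrices. Higher terms of $b$ would not affect the Galerkin approximation. The coefficients of that approximation solve

$$\mathbf G\mathbf x=\mathbf b,\qquad \mathbf G=\big[\langle\pi_i\pi_jA\rangle\big]_{i,j=0}^{n-1},$$

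where $\mathbf b$ stacks the $\mathbf b_j$. Note that $\mathbf I\preceq\mathbf G\preceq\kappa\mathbf I$. The *relative error* of a vector $\mathbf y$ is $\|\mathbf y-\mathbf x\|_{\mathbf G}/\|\mathbf x\|_{\mathbf G}$, where $\|\mathbf y\|_{\mathbf G}^2=\mathbf y^T\mathbf G\mathbf y$.

An algorithm is given $w,n,d,\kappa,\varepsilon$ and $\mathbf b$. It may be randomized, and its arithmetic is exact and free. It learns about $A(s)$ only through the following operation.

**Definition 2.1.** In one *solve*, the algorithm chooses a vector $\mathbf v\in\mathbb R^N$ and real numbers $c,c_0,\dots,c_d$. With $\mathbf B=c\mathbf I+\sum_ic_i\mathbf A_i$, it receives the *answers*

$$\mathbf z=\mathbf B^{-1}\mathbf v,\qquad \mathbf A_0\mathbf z,\ \dots,\ \mathbf A_d\mathbf z.$$

If $\mathbf B$ is singular, we set $\mathbf z=0$. A *round* is a set of solves that are all chosen before any of their answers is seen. The *cost* $\mathcal C(n,d,\kappa,\varepsilon)$ is the least $m$ such that, for every $N$, some algorithm with at most $m$ solves has relative error at most $\varepsilon$ with probability at least $1/2$ on each admissible problem of size $N$.

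The definition covers matrix-vector products, solves with $A(s)$, solves with the mean $\langle A\rangle$, and solves with any block of $\mathbf G$ in any real polynomial basis.

In applications one has $\mathbf K\preceq A(s)\preceq\kappa\mathbf K$ for an ill-conditioned reference matrix $\mathbf K$, such as a multiple of the mean. Congruence by $\mathbf K^{-1/2}$ reduces this to our setting, so $\kappa$ need not depend on the spatial mesh. In the original variables, the algorithm of Theorem 4.3 uses only solves with $A(s)+\sigma\mathbf K$ and products with $\mathbf K$.

## 3. Spectral Methods

### 3.1. Functions of the Jacobi Matrix

For a symmetric $t\times t$ matrix $\mathbf X$ with eigenvalues $\lambda_j\in[-1,1]$, put $A(\mathbf X)=\sum_i\mathbf X^i\otimes\mathbf A_i$. Diagonalizing $\mathbf X$ turns this into a block diagonal matrix with blocks $A(\lambda_j)$. Hence $\mathbf I\preceq A(\mathbf X)\preceq\kappa\mathbf I$, and for $\sigma\ge0$ we can apply $(A(\mathbf X)+\sigma\mathbf I)^{-1}$ with $t$ solves. The pseudospectral method is the case $\mathbf X=\mathbf J_n$, $\sigma=0$.

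**Lemma 3.1** ([6, Lemmas 4.1 and 4.5]). *The matrix $\mathbf G$ is the leading $Nn\times Nn$ block of $A(\mathbf J_{n+k})$.*

*Proof.* The $(j,l)$ entry of $\mathbf J_{n+k}^i$ is the $(n+k)$-point Gauss approximation of $\langle s^i\pi_j\pi_l\rangle$. For $i\le d$ and $j,l<n$, the integrand has degree at most $d+2n-2\le2(n+k)-1$, so the rule is exact. ∎

For $d\le1$ we have $k=0$, and therefore $\mathcal C\le n$.

### 3.2. Polynomial Iteration

We use the standard Chebyshev estimate. If $0<a_-\le a_+$, $0<\eta\le1/2$, and $p\ge\frac12\sqrt{a_+/a_-}\log(2/\eta)$ is an integer, then some polynomial $\phi$ of degree less than $p$ satisfies

$$|1-\lambda\phi(\lambda)|\le\eta,\qquad\lambda\in[a_-,a_+].\tag{3.1}$$

We call $a_+/a_-$ the *ratio* of the interval.

A product with $\mathbf G$ takes one round of $n$ solves. Conjugate gradients therefore needs $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ rounds, and

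$$\mathcal C(n,d,\kappa,\varepsilon)=\mathcal O\big(n\sqrt\kappa\log(1/\varepsilon)\big).\tag{3.2}$$

All constants in $\mathcal O(\cdot)$ are absolute.

## 4. From Pseudospectral to Galerkin

Let $d\ge2$ and $\mathbf H=A(\mathbf J_{n+k})$. Split the identity as $[\mathbf R\ \ \mathbf E]$, where $\mathbf E$ consists of the last $k$ block columns. By Lemma 3.1, $\mathbf G=\mathbf R^T\mathbf H\mathbf R$. Block inversion gives

$$\mathbf G^{-1}=\mathbf R^T\big(\mathbf H^{-1}-\mathbf W\mathbf F^{-1}\mathbf W^T\big)\mathbf R,\qquad\mathbf W=\mathbf H^{-1}\mathbf E,\qquad\mathbf F=\mathbf E^T\mathbf W.\tag{4.1}$$

This is the capacitance matrix method [4]. The first term is a pseudospectral computation. Iterating directly on $\mathbf F$ gains nothing, since a product with $\mathbf F$ takes $n+k$ solves and its condition number can be $\kappa$.

Our plan rests on the effect of a shift. Shifting $A(s)$ improves the conditioning of $\mathbf F$, and it also makes $\mathbf F$ depend, up to a small error, on fewer rows of the Jacobi matrix.

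For $\sigma\ge0$, let $\mathbf W_\sigma=(\mathbf H+\sigma\mathbf I)^{-1}\mathbf E$ and $\mathbf F_\sigma=\mathbf E^T\mathbf W_\sigma$. For $t\ge k$, let $\mathbf J^{(t)}$ be the *trailing* $t\times t$ block of $\mathbf J_{n+k}$, or the whole matrix if $t\ge n+k$. Its eigenvalues lie in $[-1,1]$. Define $\mathbf W_\sigma^{(t)}$ and $\mathbf F_\sigma^{(t)}$ in the same way from $A(\mathbf J^{(t)})$, and pad $\mathbf W_\sigma^{(t)}$ on top with zeros. Each of these two matrices, and its transpose, can be applied with at most $t$ solves.

The first lemma uses the polynomial approximation argument of Demko, Moss, and Smith [8].

**Lemma 4.1.** *Let $\kappa_\sigma=(\kappa+\sigma)/(1+\sigma)$ and $0<\eta\le1/2$. Let $t=pd$ for an integer $p\ge\frac12\sqrt{\kappa_\sigma}\log(2/\eta)$. Then*

$$\|\mathbf W_\sigma-\mathbf W^{(t)}_\sigma\|\le2\eta,\qquad\frac{1-\eta}{1+\eta}\,\mathbf F_\sigma\preceq\mathbf F_\sigma^{(t)}\preceq\frac{1+\eta}{1-\eta}\,\mathbf F_\sigma .$$

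*Proof.* Take $\phi$ from (3.1) for the interval $[1+\sigma,\kappa+\sigma]$. Write $\phi(A(s)+\sigma\mathbf I)=\sum_i\mathbf C_is^i$, where $i\le(p-1)d$. Then $\phi(A(\mathbf X)+\sigma\mathbf I)=\sum_i\mathbf X^i\otimes\mathbf C_i$ for every $\mathbf X$.

A vector supported in the last $k$ positions is supported in the last $k+i\le t$ positions after $i$ multiplications by a tridiagonal matrix. Hence the matrix $\mathbf U=\phi(\mathbf H+\sigma\mathbf I)\mathbf E$ is unchanged, apart from padding, if $\mathbf J_{n+k}$ is replaced by $\mathbf J^{(t)}$. By (3.1),

$$\|\mathbf U-\mathbf W_\sigma\|\le\eta,\qquad(1-\eta)\mathbf F_\sigma\preceq\mathbf E^T\mathbf U\preceq(1+\eta)\mathbf F_\sigma .$$

The same estimates hold for $\mathbf W^{(t)}_\sigma$ and $\mathbf F^{(t)}_\sigma$, and comparing them proves the lemma. ∎

Next we precondition $\mathbf F$ recursively. The recursion is the polynomial W-cycle of Axelsson and Vassilevski [1]. Its levels are a geometric chain of shifts, a device also used in matrix sampling [14].

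**Lemma 4.2.** *Let $L=\lceil\log_4\kappa\rceil$. There is a symmetric positive definite matrix $\mathbf M$, which can be applied with $\mathcal O(d\sqrt\kappa L^{3/2})$ solves, such that the eigenvalues of $\mathbf M\mathbf F$ lie in a known interval of ratio $\mathcal O(L)$.*

*Proof.* For $j=0,\dots,L$, set

$$\sigma_j=4^{L-j}-1,\qquad\eta_j=(j+2)^{-2},\qquad t_j=d\,\big\lceil2^j\log(2/\eta_j)\big\rceil,\qquad\widehat{\mathbf F}_j=\mathbf F_{\sigma_j}^{(t_j)}.$$

Since $\kappa_{\sigma_j}\le2\cdot4^j$, Lemma 4.1 applies at each level. For $\lambda\ge1$ we have $\lambda+\sigma_j\le\lambda+\sigma_{j-1}\le4(\lambda+\sigma_j)$. Thus $\mathbf F_{\sigma_{j-1}}\preceq\mathbf F_{\sigma_j}\preceq4\mathbf F_{\sigma_{j-1}}$, and

$$\rho_j^{-1}\widehat{\mathbf F}_{j-1}\preceq\widehat{\mathbf F}_j\preceq4\rho_j\widehat{\mathbf F}_{j-1},\qquad\rho_j=\frac{(1+\eta_{j-1})(1+\eta_j)}{(1-\eta_{j-1})(1-\eta_j)}.\tag{4.2}$$

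Put $\mathbf M_0=\mathbf I$. The eigenvalues of $\mathbf M_0\widehat{\mathbf F}_0$ lie in $[(\kappa+\sigma_0)^{-1},(1+\sigma_0)^{-1}]$, which has ratio $\chi_0\le2$.

Suppose that $\mathbf M_{j-1}$ is positive definite and that the eigenvalues of $\mathbf M_{j-1}\widehat{\mathbf F}_{j-1}$ lie in a known interval of ratio $\chi_{j-1}$. By (4.2), those of $\mathbf M_{j-1}\widehat{\mathbf F}_j$ lie in a known interval $[a_-,a_+]$ of ratio $4\rho_j^2\chi_{j-1}$. Define the symmetric matrix

$$\mathbf M_j=(a_-+a_+)\mathbf M_{j-1}-\mathbf M_{j-1}\widehat{\mathbf F}_j\mathbf M_{j-1}.$$

The function $\lambda(a_-+a_+-\lambda)$ maps $[a_-,a_+]$ onto $[a_-a_+,(a_-+a_+)^2/4]$. This interval contains the eigenvalues of $\mathbf M_j\widehat{\mathbf F}_j$, so $\mathbf M_j$ is positive definite. The new ratio is

$$\chi_j=\frac14\Big(\frac{a_+}{a_-}+2+\frac{a_-}{a_+}\Big)\le\rho_j^2\chi_{j-1}+1.$$

The infinite product $\prod_j\rho_j^2$ converges, so $\chi_L=\mathcal O(L)$. Since $\sigma_L=0$, Lemma 4.1 shows that $\mathbf M=\mathbf M_L$ satisfies the eigenvalue bound.

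Applying $\mathbf M_j$ takes two applications of $\mathbf M_{j-1}$ and one of $\widehat{\mathbf F}_j$. The number of solves is therefore at most

$$\sum_{j=1}^L2^{L-j}t_j=\mathcal O\big(d\,2^LL\log(L+2)\big)=\mathcal O\big(d\sqrt\kappa L^{3/2}\big).\qquad∎$$

**Theorem 4.3 (Upper Bound).** *For every weight and every admissible problem with $d\ge2$, there is a symmetric matrix $\mathbf Y$ with*

$$(1-\varepsilon)\mathbf G^{-1}\preceq\mathbf Y\preceq(1+\varepsilon)\mathbf G^{-1}$$

*that a deterministic algorithm can apply with*

$$n+\mathcal O\big(d\sqrt\kappa\log^3(\kappa/\varepsilon)\big)$$

*solves. Each solve uses a matrix $A(s)+\sigma\mathbf I$ with $s\in[-1,1]$ and $\sigma\ge0$. The vector $\mathbf Y\mathbf b$ has relative error at most $\varepsilon$.*

*Proof.* Put $\eta=\varepsilon/(7\kappa^3)$ and $\Lambda=\log(\kappa/\varepsilon)$. Use Lemma 4.1 with $\sigma=0$ and $t=\mathcal O(d\sqrt\kappa\Lambda)$, and write $\widetilde{\mathbf W}=\mathbf W_0^{(t)}$ and $\widetilde{\mathbf F}=\mathbf F_0^{(t)}$.

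The eigenvalues of $\mathbf M\widetilde{\mathbf F}$ lie in a known interval of ratio $\mathcal O(L)$. Take $\phi$ from (3.1) for this interval, with degree $\mathcal O(\sqrt L\Lambda)$. Define the symmetric matrices

$$\mathbf Z=\phi(\mathbf M\widetilde{\mathbf F})\mathbf M,\qquad\mathbf Y=\mathbf R^T\big(\mathbf H^{-1}-\widetilde{\mathbf W}\mathbf Z\widetilde{\mathbf W}^T\big)\mathbf R.$$

Since $L=\mathcal O(\Lambda)$, the number of solves needed to apply $\mathbf Y$ is at most

$$n+k+2t+\mathcal O\big(\sqrt L\Lambda\,(t+d\sqrt\kappa L^{3/2})\big)=n+\mathcal O(d\sqrt\kappa\Lambda^3).$$

The matrices $\mathbf W,\widetilde{\mathbf W}$ have norm at most $1$, and $\mathbf F^{-1},\widetilde{\mathbf F}^{-1}$ have norm at most $\kappa$. From $\|\mathbf F-\widetilde{\mathbf F}\|\le2\eta$ we get $\|\mathbf F^{-1}-\widetilde{\mathbf F}^{-1}\|\le2\eta\kappa^2$. The eigenvalues of $\mathbf Z\widetilde{\mathbf F}$ lie in $[1-\eta,1+\eta]$, so $\|\mathbf Z-\widetilde{\mathbf F}^{-1}\|\le\eta\kappa$. Comparison with (4.1) gives

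$$\|\mathbf Y-\mathbf G^{-1}\|\le2\kappa\|\mathbf W-\widetilde{\mathbf W}\|+\|\mathbf F^{-1}-\mathbf Z\|\le7\eta\kappa^2=\varepsilon/\kappa.$$

Hence $\|\mathbf G^{1/2}\mathbf Y\mathbf G^{1/2}-\mathbf I\|\le\varepsilon$, which proves both accuracy statements. ∎

For large $\kappa$, the logarithm of $\kappa$ can be replaced by a logarithm of $n/d$.

**Corollary 4.4.** *For every weight and $d\ge2$,*

$$\mathcal C(n,d,\kappa,\tfrac12)\le n+\mathcal O\big(\delta\sqrt\kappa\log^3(2n/\delta)\big).$$

*If $\delta\sqrt\kappa\ge n$, then $\mathcal C(n,d,\kappa,\varepsilon)=\mathcal O\big(\delta\sqrt\kappa\log^3(2n/\delta)\log(1/\varepsilon)\big)$.*

*Proof.* If $d\ge n$, use (3.2). If $d\sqrt\kappa<n$, then $\log(2\kappa)\le2\log(2n/d)$, and Theorem 4.3 applies directly.

In the remaining case, define $\sigma\ge0$ by $1+\sigma=\kappa d^2/n^2$. The matrix $(A(s)+\sigma\mathbf I)/(1+\sigma)$ is admissible with $2n^2/d^2$ in place of $\kappa$. Its Galerkin matrix $\mathbf G'$ satisfies $\mathbf G'\preceq\mathbf G\preceq(1+\sigma)\mathbf G'$. Apply Theorem 4.3 to $\mathbf G'$ with accuracy $1/2$. The resulting $\mathbf Y$ takes $\mathcal O(n\log^3(2n/d))$ solves, and $\mathbf Y\mathbf G$ has condition number at most $3\kappa d^2/n^2$. Preconditioned conjugate gradients then needs $\mathcal O((d/n)\sqrt\kappa\log(1/\varepsilon))$ iterations. ∎

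## 5. Lower Bounds

We first reduce general algorithms to algorithms that only combine vectors they have already seen. We then construct a problem on which a solve is worth no more than a few matrix-vector products, although the Galerkin system contains many ill-conditioned problems.

### 5.1. Reduction to Span Computations

In a *span computation*, the input $\mathbf v$ of each solve is a linear combination of the $\mathbf b_j$ and the answers from earlier rounds. The $n$ blocks of the output are linear combinations of the $\mathbf b_j$ and all the answers. The coefficients and the matrices $\mathbf B$ may be chosen with full knowledge of the problem.

Random rotations are an established way to reduce matrix-vector algorithms to Krylov methods [5, 9, 17]. We prove a version for solves.

**Lemma 5.1.** *Suppose that, on some admissible problem, every span computation with at most $m$ solves in at most $t$ rounds has relative error at least $e$. Let $\varepsilon<0.9e$. Then, for some $N$, no algorithm with at most $m$ solves in at most $t$ rounds has relative error at most $\varepsilon$ with probability at least $1/2$ on each admissible problem of size $N$.*

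*Proof.* Let the given problem have size $N_0$. Take $N=N_0N_1$ with $N_1$ large, and identify $\mathbb R^N$ with the $N_0\times N_1$ matrices. Let $\widehat A(s)$ be left multiplication by $A(s)$. Put $\widehat{\mathbf b}_j=\mathbf b_j\mathbf e_0^T$, where $\mathbf e_0$ is the first coordinate vector. We give the algorithm the admissible problem $(\mathbf O^T\widehat A\mathbf O,\ \mathbf O^T\widehat b)$, where $\mathbf O$ is a Haar distributed orthogonal matrix.

The run can be carried out by evaluating $\mathbf O$ and $\mathbf O^T$ on vectors. First apply $\mathbf O^T$ to the $\widehat{\mathbf b}_j$. In each round, apply $\mathbf O$ to all the inputs, compute the answers for $\widehat A$, and apply $\mathbf O^T$ to them. Finally, apply $\mathbf O$ to the $n$ output blocks, which determines the error.

At any stage, the evaluations made so far specify $\mathbf O$ as a map from a subspace $\mathcal U$ onto a subspace $\mathcal V$. By invariance of Haar measure, the conditional law of $\mathbf O$ on $\mathcal U^\perp$ is uniform over the isometries onto $\mathcal V^\perp$. Writing $\Pi$ for orthogonal projections, we may therefore generate the next evaluation of $\mathbf O$ as

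$$\mathbf O\mathbf v=\mathbf O\Pi_{\mathcal U}\mathbf v+\|\Pi_{\mathcal U^\perp}\mathbf v\|\,\frac{\Pi_{\mathcal V^\perp}\mathbf g}{\|\Pi_{\mathcal V^\perp}\mathbf g\|},$$

where $\mathbf g$ is a fresh standard Gaussian $N_0\times N_1$ matrix. An evaluation of $\mathbf O^T$ adds only its own argument to $\mathcal V$. By induction, every rotated input and output lies in the span of the $\widehat{\mathbf b}_j$, the earlier rounds' answers for $\widehat A$, and $m+n$ independent Gaussian matrices, which we draw in advance.

The rows of these Gaussian matrices span a uniformly random subspace $\mathcal W\subset\mathbb R^{N_1}$ of dimension $N_0(m+n)$. By Markov's inequality, for large $N_1$ we have $\|\Pi_{\mathcal W^\perp}\mathbf e_0\|\ge0.9$ with probability greater than $1/2$. On this event put

$$\mathbf u=\Pi_{\mathcal W^\perp}\mathbf e_0/\|\Pi_{\mathcal W^\perp}\mathbf e_0\|^2,\qquad\Phi(\mathbf X)=\mathbf X\mathbf u.$$

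The map $\Phi$ annihilates the Gaussian matrices, sends $\widehat{\mathbf b}_j$ to $\mathbf b_j$, and satisfies $\Phi\widehat A(s)=A(s)\Phi$. It therefore turns the run into a span computation for the given problem.

It also sends the Galerkin solution $\mathbf x\mathbf e_0^T$ to $\mathbf x$, which has the same energy norm. Finally, it increases energy norms by a factor of at most $\|\mathbf u\|\le1/0.9$. Hence the algorithm has relative error at least $0.9e$ with probability greater than $1/2$. The same must be true for some fixed $\mathbf O$. ∎

**Proposition 5.2.** *For every weight, every $d\ge0$, and $\kappa\ge9$, we have $\mathcal C(n,d,\kappa,\varepsilon)\ge(1-2\varepsilon^2)n$.*

*Proof.* Take the constant matrix $\mathbf A=\operatorname{diag}(\mathbf I_n,9\mathbf I_n)$ and $\mathbf b_j=(\mathbf e_j,\mathbf e_j)$. Then $\mathbf x_j=(\mathbf e_j,\mathbf e_j/9)$ and $\|\mathbf x\|^2_{\mathbf G}=10n/9$.

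Put $D(\mathbf v',\mathbf v'')=\mathbf v'-\mathbf v''$, so that $D\mathbf b_j=0$. All answers to a solve with input $\mathbf v=(\mathbf v',\mathbf v'')$ lie in the span of $\mathbf v$ and $(\mathbf v',0)$. After $m\le n$ solves of a span computation, the images $D\mathbf y_j$ of the output blocks thus lie in a subspace of dimension at most $m$. It follows that

$$\sum_j\|D(\mathbf y_j-\mathbf x_j)\|^2\ge(8/9)^2(n-m).$$

Since $\|D\mathbf v\|^2\le\frac{10}9\mathbf v^T\mathbf A\mathbf v$, the relative error is at least $0.8\sqrt{1-m/n}$. Lemma 5.1 gives $\varepsilon^2\ge0.72^2(1-m/n)$, which implies the claim. ∎

In the linear case the cost is therefore exactly $n$ when $\kappa\ge9$ and $\varepsilon<1/\sqrt{2n}$.

### 5.2. A Family of $3\times3$ Matrices

From now on, let $n,d\ge2$ and $\kappa\ge9$. Lowering $d$ only shrinks the class of problems, so we replace $d$ by $\delta$. Then $k\ge\delta/3$ and $2\le2k\le n$.

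We assume that $w$ is in the *Szegő class*, meaning that $\int_{-1}^1(1-s^2)^{-1/2}\log w(s)\,ds>-\infty$. This class includes every Jacobi weight. The leading coefficient of $\pi_l$ is $1/(\beta_1\cdots\beta_l)$. For a Szegő weight, $2^{-l}$ times this coefficient has a finite positive limit [19, Theorem 12.7.1]. Hence

$$\omega=\inf_{j,l\ge0}\ \prod_{i=j+1}^{j+l}2\beta_i\in(0,1].$$

For a number $0<\gamma\le1$, put

$$g=T_k,\qquad h=1+\mathrm i\gamma g,\qquad\bar h=1-\mathrm i\gamma g,\qquad r=1-4/\kappa .$$

For an angle $\theta$, define the Hermitian matrices

$$\Gamma(z,\theta)=\begin{bmatrix}0&\bar z\cos\theta&z\sin\theta\\z\cos\theta&0&0\\\bar z\sin\theta&0&0\end{bmatrix},\qquad\mathcal A(s,\theta)=\frac\kappa4\Big(|h(s)|^2\,\mathbf I+r\,\Gamma\big(h(s)^2,\theta\big)\Big).\tag{5.1}$$

The eigenvalues of $\Gamma(z,\theta)$ are $0$ and $\pm|z|$, *whatever the value of $\theta$*. Since $1\le|h|^2\le2$, we get $\mathbf I\preceq\mathcal A\preceq\kappa\mathbf I$. The degree of $\mathcal A$ in $s$ is $2k$.

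The same fact limits the power of a solve. Any real combination of $\mathbf I$ and the coefficients of $\mathcal A$ has the form $a\mathbf I+\Gamma(z,\theta)$, with $a$ and $z$ independent of $\theta$. Its inverse, if it exists, is a quadratic polynomial in $\Gamma(z,\theta)$ with coefficients independent of $\theta$. Therefore

$$\textit{each answer equals the input, multiplied by a matrix of trigonometric polynomials in }\theta\textit{ of degree}\le3.\tag{5.2}$$

The inverse of the Galerkin matrix depends on $\theta$ very differently. Let $\mathbb P$ be the complex polynomials of degree less than $n$. For $y=(y_0,y_1,y_2)\in\mathbb P^3$, expanding the squares shows that

$$\frac4\kappa\langle y^*\mathcal Ay\rangle=(1-r^2)\|hy_0\|^2+\|\bar hy_1+r\cos\theta\,hy_0\|^2+\|hy_2+r\sin\theta\,\bar hy_0\|^2 .$$

Minimizing over $y_1,y_2\in\mathbb P$ gives the Schur complement

$$\cos^2\theta\,S_0[y_0]+\sin^2\theta\,S_1[y_0],\tag{5.3}$$

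where

$$\begin{aligned}S_0[u]&=(1-r^2)\|hu\|^2+r^2\operatorname{dist}(hu,\bar h\mathbb P)^2,\\ S_1[u]&=(1-r^2)\|hu\|^2+r^2\operatorname{dist}(\bar hu,h\mathbb P)^2.\end{aligned}$$

We identify these positive definite forms with operators on $\mathbb P$ and consider the eigenvalue problem

$$S_0u=\nu S_1u.\tag{5.4}$$

**Lemma 5.3.** *Let $\gamma=\omega^2/32$. At least $k/2$ eigenvalues of (5.4), counted with multiplicity, lie in $[4/\kappa,\ 8\gamma^{-6}/\kappa]$. For the Chebyshev weight $w(s)=\pi^{-1}(1-s^2)^{-1/2}$, some eigenvalue in this interval has multiplicity at least $k/8$.*

*Proof.* We have $4/\kappa\le1-r^2\le8/\kappa$ and $S_1[u]\le\|hu\|^2$. Thus every eigenvalue is at least $4/\kappa$.

Let $Q$ be the orthogonal projection onto $\mathbb P^\perp$. Suppose that a polynomial $p$ satisfies

$$\deg p<n-k,\qquad\|Q(g^2p)\|\ge2\gamma\|p\|,\tag{5.5}$$

and put $u=\bar hp\in\mathbb P$. Since $hu=\bar h(hp)\in\bar h\mathbb P$, we have $S_0[u]\le32\|p\|^2/\kappa$.

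To bound $S_1[u]$, use the identities $\bar h=2-h$ and $1/h=\bar h-\gamma^2g^2/h$. They give

$$\bar h^2/h=(4\bar h-4+h)-4\gamma^2g^2/h .$$

The term in parentheses has degree $k$, so $Q$ annihilates its product with $p$. Since $|h|\ge1$ and $|1-1/h|\le\gamma$,

$$\operatorname{dist}(\bar h^2p,h\mathbb P)\ge\|Q(\bar h^2p/h)\|=4\gamma^2\|Q(g^2p/h)\|\ge4\gamma^3\|p\|.$$

As $r\ge1/2$, we get $S_1[u]\ge4\gamma^6\|p\|^2$. Thus (5.5) implies

$$S_0[\bar hp]\le8\gamma^{-6}\kappa^{-1}S_1[\bar hp].\tag{5.6}$$

Now consider the $k\times k$ matrix with entries $\langle g^2\pi_{n+i}\pi_{n-2k+j}\rangle$, for $0\le i,j<k$. It is triangular, and its norm is at most $1$. Each diagonal entry has the form $2^{2k-2}\beta_{l+1}\cdots\beta_{l+2k}\ge\omega/4$. The product of the singular values is therefore at least $(\omega/4)^k$. So at least $k/2$ of them are at least $(\omega/4)^2=2\gamma$. Hence (5.5) holds on a subspace of dimension at least $k/2$. The first claim follows from (5.6) and the minimax principle.

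For the Chebyshev weight we may assume $k\ge4$, since otherwise the first claim suffices. For each integer $0<a<k/2$, let $\mathcal H_a$ be the closed span of the orthonormal functions $\psi_l=\sqrt2\,T_{|a+lk|}$, $l\in\mathbb Z$. These spaces are mutually orthogonal, and $g\psi_l=(\psi_{l-1}+\psi_{l+1})/2$. Each $\mathcal H_a$ reduces both $Q$ and multiplication by $g$. Hence $\mathbb P\cap\mathcal H_a$ reduces $S_0$ and $S_1$.

The indices with $\psi_l\in\mathbb P$ are consecutive. Their number is $\lfloor(2n-1)/k\rfloor\ge3$ or one more. This number determines the restriction of (5.4) up to unitary equivalence. If $l$ is the largest such index, then $p=\psi_{l-1}$ satisfies (5.5), because $g^2p$ contains the term $\psi_{l+1}/4$. So each restriction has an eigenvalue in the stated interval. At least $\frac12\lfloor(k-1)/2\rfloor\ge k/8$ of the restrictions are equivalent to each other. ∎

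### 5.3. Counting Solves

A small eigenvalue of (5.4) puts a pole of the Galerkin solution close to the real $\theta$ axis. By (5.2), a span computation can only approximate this pole by trigonometric polynomials. We use a determinant to show that a cluster of $\ell$ such eigenvalues multiplies the work by $\ell$.

**Lemma 5.4.** *Let $0<\gamma\le1$. Suppose that $\ell\ge1$ eigenvalues of (5.4) lie in $[\nu,(1+\xi)\nu]$, where $0<\nu\le1/4$ and $\xi\ge0$. For each $m$, there is an admissible problem on which every span computation with at most $m$ solves has relative error at least*

$$0.9\exp\big(-3\sqrt\nu\,(1+5m/\ell)\big)-\xi .$$

*If $\ell=1$, the same holds for at most $m$ rounds, with any number of solves.*

*Proof.* We proceed in four steps.

*The problem.* Put

$$\lambda(\theta)=\nu\cos^2\theta+\sin^2\theta,\qquad q=\frac{1-\sqrt\nu}{1+\sqrt\nu},\qquad\zeta=e^{\mathrm i\theta}.$$

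Then $\lambda=\frac{1-\nu}{4q}(1-q\zeta^2)(1-q\zeta^{-2})$. Let $\mu$ be the probability measure on the circle with density proportional to $1/\lambda$. It is the average of the Poisson measures of the points $\zeta=\pm\sqrt q$, at both of which $\lambda$ vanishes.

For an equispaced set of angles $\Theta$, let $\mu_\Theta$ be the probability measure on $\Theta$ with masses proportional to $1/\lambda$. Choose $\Theta$ so fine that

$$\int|f|^2\,d\mu_\Theta\ge0.81\int|f|^2\,d\mu\tag{5.7}$$

for all trigonometric polynomials $f$ of degree at most $3m+2$. This is possible because they form a finite dimensional space.

Our vectors are the functions from $\Theta$ to $\mathbb C^{3\times\ell}$, regarded as a real Euclidean space of dimension $6\ell|\Theta|$. The matrix $A(s)$ acts by left multiplication by $\mathcal A(s,\theta)$. It is real symmetric and admissible.

Let $u_0,\dots,u_{n-1}$ be $S_1$-orthonormal eigenvectors of (5.4). Order them so that the eigenvalues $\nu_0,\dots,\nu_{\ell-1}$ lie in the cluster. Let $b(s)$ be independent of $\theta$, with first row $\frac\kappa4(S_1u_0,\dots,S_1u_{\ell-1})$ and the other two rows zero.

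*The error.* The Galerkin equations decouple over angles and columns. Put $\lambda_j=\nu_j\cos^2\theta+\sin^2\theta$, so that $\lambda\le\lambda_j\le(1+\xi)\lambda$ for $j<\ell$. By (5.3), the first entry in column $j$ of the Galerkin solution is $u_j/\lambda_j$. Thus

$$\frac4\kappa\|\mathbf x\|_{\mathbf G}^2=\sum_{\theta\in\Theta}\sum_{j<\ell}\frac1{\lambda_j}\le\ell\sum_{\theta\in\Theta}\frac1\lambda .$$

Regard the output $\mathbf y$ as a polynomial in $s$. For $i,j<\ell$, let $P_{ij}(\theta)$ be the coefficient of $u_i$ in the first entry of its column $j$. Since (5.3) is a minimum over the other two entries,

$$\frac4\kappa\|\mathbf y-\mathbf x\|^2_{\mathbf G}\ge\sum_{\theta\in\Theta}\lambda\,\big\|P-\operatorname{diag}(1/\lambda_j)\big\|_F^2 .$$

Using $|1-\lambda/\lambda_j|\le\xi$ and the triangle inequality, we obtain

$$\frac{\|\mathbf y-\mathbf x\|_{\mathbf G}}{\|\mathbf x\|_{\mathbf G}}\ge\Big(\frac1\ell\int\|\mathbf I-\lambda P\|_F^2\,d\mu_\Theta\Big)^{1/2}-\xi.\tag{5.8}$$

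*The degree of a determinant.* Run the span computation with $\theta$ as a continuous variable. By (5.2), all entries of all vectors are trigonometric polynomials of degree at most $3m$. We claim that

$$f=\det(\mathbf I-\lambda P)\quad\text{has degree at most}\quad D=9m+2\ell .$$

This is immediate when $\ell=1$, also for $m$ rounds.

In general, let $\mathcal R$ be a complex linear space of rows of $\ell$ trigonometric polynomials. Let $\Delta(\mathcal R)$ be the largest degree of a determinant formed from $\ell$ of its elements. Fix a row $v\in\mathcal R$, and enlarge $\mathcal R$ by adding all rows $\varphi v$ with $\deg\varphi\le3$. This raises $\Delta$ by at most $3$. Indeed, when a determinant is expanded by multilinearity, every term containing two multiples of $v$ vanishes.

Start with the constant rows, for which $\Delta=0$. For each solve, enlarge the space three times, once for each row of the input. By (5.2), the space then contains the rows of all the answers. At the end $\Delta\le9m$, and the space contains the rows of both $\mathbf I$ and $P$. Expanding $\det(\mathbf I-\lambda P)$ by rows proves the claim.

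*The estimate.* The function $\zeta^Df$ is a polynomial in $\zeta$, and $f=1$ at $\zeta=\pm\sqrt q$. Since $\log|\zeta^Df|$ is subharmonic,

$$\int\log|f|\,d\mu\ge\frac D2\log q .$$

The arithmetic-geometric mean inequality for the squared singular values, followed by Jensen's inequality, gives

$$\frac1\ell\int\|\mathbf I-\lambda P\|_F^2\,d\mu\ge\int|f|^{2/\ell}\,d\mu\ge q^{D/\ell}.$$

By (5.7) and (5.8), the relative error is at least $0.9\,q^{D/(2\ell)}-\xi$. Finally, $D/(2\ell)\le1+5m/\ell$, and $q\ge e^{-3\sqrt\nu}$ for $\nu\le1/4$. ∎

**Theorem 5.5 (Lower Bound).** *Let $w$ be in the Szegő class. There are constants $c>0$ and $\kappa_0$, depending only on $w$, such that the following hold for all $n,d\ge2$, $\kappa\ge\kappa_0$, and $0<\varepsilon\le1/2$.*

1. *$\mathcal C(n,d,\kappa,\varepsilon)\ge c\,(n+\delta\sqrt\kappa)$.*
2. *Suppose an algorithm has relative error at most $\varepsilon$ with probability at least $1/2$ on every admissible problem, and its number of solves is bounded independently of $N$. Then it uses at least $c\sqrt\kappa\log(1/\varepsilon)$ rounds in the worst case.*
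3. *For the Chebyshev weight, $\mathcal C(n,d,\kappa,\varepsilon)\ge c\,\delta\sqrt\kappa\log(1/\varepsilon)$.*

*Proof.* Suppose that an algorithm succeeds with $m$ solves, or with $m$ rounds when $\ell=1$. For a cluster as in Lemma 5.4, that lemma and Lemma 5.1 give

$$1+\frac{5m}\ell\ge\frac1{3\sqrt\nu}\log\frac{0.81}{\varepsilon+\xi}.\tag{5.9}$$

Take $\gamma=\omega^2/32$. In each case below, $\nu\le8\gamma^{-6}/\kappa$ and $\varepsilon+\xi\le0.6$. If $\kappa_0$ is large, then $\nu\le1/4$ and the right side of (5.9) is at least $2$. Hence

$$m\ge c'\ell\sqrt\kappa\,\log\frac{0.81}{\varepsilon+\xi},$$

where $c'>0$ depends only on $w$.

For part 1, take $\xi=0.1$. The interval in Lemma 5.3 is covered by a number of intervals of ratio $1.1$ that depends only on $w$. One of them contains $\ell\ge c''k$ eigenvalues, with $c''>0$ depending only on $w$. Thus $m$ is at least a constant times $\delta\sqrt\kappa$. Proposition 5.2 also gives $m\ge n/2$.

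For parts 2 and 3, take $\xi=0$, and note that $\log(0.81/\varepsilon)\ge\frac12\log(1/\varepsilon)$. Lemma 5.3 allows $\ell=1$ for part 2 and $\ell\ge k/8$ for part 3. ∎

Combining this with Corollary 4.4 gives the main result.

**Theorem 5.6 (Cost of the Galerkin Method).** *Let $w$ be in the Szegő class, let $n,d\ge2$, and let $\kappa\ge\kappa_0$. With $c$ as above and an absolute constant $C$,*

$$c\,\big(n+\delta\sqrt\kappa\big)\ \le\ \mathcal C(n,d,\kappa,\tfrac12)\ \le\ n+C\,\delta\sqrt\kappa\,\log^3(2n/\delta).$$

The bound on rounds also limits preconditioners.

**Corollary 5.7.** *Under the same hypotheses, suppose that a symmetric positive definite preconditioner for $\mathbf G$ can be applied in $t$ rounds, with a number of solves bounded independently of $N$. If the preconditioned condition number is at most $\chi$ on every admissible problem, then $\chi\ge c_1\kappa/(t+1)^2$, where $c_1>0$ depends only on $w$.*

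*Proof.* Preconditioned conjugate gradients reaches relative error $1/2$ in at most $(t+1)\lceil\sqrt\chi\rceil$ rounds. Apply part 2 of Theorem 5.5. ∎

The case $t=1$ includes the mean-based preconditioner, the pseudospectral matrix $A(\mathbf J_n)$, and block Jacobi in any fixed polynomial basis. In the worst case, none of them improves on $\kappa$ by more than a constant factor.

## 6. Examples

The first example is taken from [6] and turns out to be inexpensive. The second is the smallest hard case.

### 6.1. A Matrix with Two Terms

The finite element example of [6, section 6.2] has $A(s)=\mathbf K_0+\cos(\pi s)\mathbf K_1$. Its Galerkin matrix is $\mathbf I\otimes\mathbf K_0+\mathbf X\otimes\mathbf K_1$, where $\mathbf X=[\langle\cos(\pi s)\pi_i\pi_j\rangle]$. Each eigenvalue of $\mathbf X$ equals $\cos(\pi s_j)$ for some $s_j$ in the parameter interval. Diagonalizing $\mathbf X$, as with the doubly orthogonal polynomials of [2], gives the exact Galerkin solution from $n$ solves with the matrices $A(s_j)$. In this example the two spectral methods need the same number of solves.

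One more term changes the situation completely. The matrix (5.1) is a combination of only three functions, namely $1$, $T_k$, and $T_k^2$. For $k=\lfloor n/2\rfloor$ it already forces $\Omega(n\sqrt\kappa)$ solves, which matches (3.2) at fixed accuracy.

### 6.2. A Quadratic Matrix with $n=2$

The constants in Lemma 5.3 are poor, but small cases can be computed directly. Take $w=1/2$, $n=d=2$, and $\gamma=1$, so that $h=1+\mathrm is$.

For $u=\bar h$ we have $hu\in\bar h\mathbb P$ and $\|hu\|^2=\langle(1+s^2)^2\rangle=28/15$. The space $h\mathbb P$ consists of the quadratics that vanish at $s=\mathrm i$. Therefore

$$\operatorname{dist}(\bar h^2,h\mathbb P)^2=\frac{|\bar h(\mathrm i)|^4}{\sum_{j=0}^2|\pi_j(\mathrm i)|^2}=\frac{16}{1+3+20}=\frac23 .$$

Thus $S_0[u]=\frac{28}{15}(1-r^2)$ and $S_1[u]\ge\frac23$, so (5.4) has an eigenvalue $\nu<23/\kappa$. For $\kappa\ge92$, inequality (5.9) shows that the worst-case number $m$ of rounds satisfies

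$$1+5m\ge\frac{\sqrt\kappa}{15}\log\frac{0.81}\varepsilon .$$

The pseudospectral approximation for the same problems takes two solves in one round.

## 7. Summary and Conclusions

We have measured the cost of the spectral Galerkin method by the number of black-box solves of the original size. For positive definite matrices that are linear in the parameter, this cost is at most $n$. From degree two on, for Szegő weights, $n\ge2$, and large $\kappa$, the cost of relative accuracy $1/2$ is of order $n+\delta\sqrt\kappa$, up to a factor $\log^3(2n/\delta)$.

This gives the comparison in [6] a precise form. When $n$ exceeds $d\sqrt\kappa$ by a large enough logarithmic factor, the Galerkin method needs hardly more solves than the pseudospectral method. When $\delta\sqrt\kappa$ is much larger than $n$, every black-box algorithm needs far more in the worst case. When $d$ is at least a fixed fraction of $n$, conjugate gradients is optimal up to a constant at fixed accuracy.

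The results have limits. The lower bounds concern the Galerkin system itself, with arbitrary right hand sides of degree less than $n$ and unbounded $N$. They do not cover algorithms that read matrix entries, nor special classes such as scalar diffusion problems. The upper bound is proved in exact arithmetic, and we have not tested the algorithm numerically. We do not know whether the logarithmic factor in Theorem 5.6 can be removed, or whether part 3 of Theorem 5.5 holds for every Szegő weight.

## References

[1] O. Axelsson and P. S. Vassilevski, *Algebraic multilevel preconditioning methods. I*, Numer. Math., 56 (1989), pp. 157–177.

[2] I. Babuška, R. Tempone, and G. E. Zouraris, *Galerkin finite element approximations of stochastic elliptic partial differential equations*, SIAM J. Numer. Anal., 42 (2004), pp. 800–825.

[3] A. Bespalov, D. Loghin, and R. Youngnoi, *Truncation preconditioners for stochastic Galerkin finite element discretizations*, arXiv:2006.06428.

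[4] B. L. Buzbee, F. W. Dorr, J. A. George, and G. H. Golub, *The direct solution of the discrete Poisson equation on irregular regions*, SIAM J. Numer. Anal., 8 (1971), pp. 722–736.

[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024).

[6] P. G. Constantine, D. F. Gleich, and G. Iaccarino, *Spectral methods for parameterized matrix equations*, arXiv:0904.2040.

[7] P. G. Constantine, D. F. Gleich, and G. Iaccarino, *A factorization of the spectral Galerkin system for parameterized matrix equations: derivation and applications*, SIAM J. Sci. Comput., 33 (2011); arXiv:1006.3053.

[8] S. Demko, W. F. Moss, and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp., 43 (1984), pp. 491–499.

[9] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.

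[10] N. Dexter, C. Webster, and G. Zhang, *Explicit cost bounds of stochastic Galerkin approximations for parameterized PDEs with random coefficients*, arXiv:1507.05545.

[11] O. G. Ernst and E. Ullmann, *Stochastic Galerkin matrices*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 1848–1872.

[12] L. Giraldi, A. Litvinenko, D. Liu, H. G. Matthies, and A. Nouy, *To be or not to be intrusive? The solution of parametric and stochastic equations – the "plain vanilla" Galerkin case*, arXiv:1309.1617.

[13] M. Kubínová and I. Pultarová, *Block preconditioning of stochastic Galerkin problems: New two-sided guaranteed spectral bounds*, arXiv:1904.13110.

[14] M. Li, G. L. Miller, and R. Peng, *Iterative row sampling*, in Proc. 54th IEEE Symposium on Foundations of Computer Science, 2013.

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

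[16] C. E. Powell and H. C. Elman, *Block-diagonal preconditioning for spectral stochastic finite-element systems*, IMA J. Numer. Anal., 29 (2009), pp. 350–375.

[17] O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874.

[18] B. Sousedík, R. G. Ghanem, and E. T. Phipps, *Hierarchical Schur complement preconditioner for the stochastic Galerkin finite element methods*, arXiv:1205.1864.

[19] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
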